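# A SHORT COMPLEXITY PROOF FOR A KERNEL-BASED FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Cho stated the iteration bound $\lceil 80n\log(M/\epsilon)\rceil$ for a full-Newton step infeasible interior-point method based on $(1/t^2)$-bounded kernel functions. Here $M$ is the maximum of the initial gap and residual norms, and the starting point is assumed to dominate an optimal solution. We give a short, self-contained analysis of the same algorithm with the same parameters. A single estimate covers both the feasibility step and the centering step, and shows that one centering step per main iteration is enough. The stated bound follows for every $n$ whenever $\log(M/\epsilon)\ge 1/(10\sqrt n)$. An example shows that the statement is false without a restriction of this order. If the stopping test uses $n\mu$, as the original count does, the bound holds for every $\epsilon<M$ and $n\ge4$.

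*2020 Mathematics Subject Classification.* 90C51, 90C05.

*Key words and phrases.* Linear optimization, infeasible interior-point method, full-Newton step, kernel function.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$. We study the linear optimization (LO) problem

$$\min\{c^Tx: Ax=b,\ x\ge0\}\tag{1.1}$$

together with its dual

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1.2}$$

In 1993, Kojima, Megiddo and Mizuno [4] proved global convergence of an infeasible interior-point method (IIPM) for these problems. Polynomial bounds followed in 1994 in the work of Zhang [11] and Mizuno [7]. In 2006, Roos [8] gave an IIPM that takes only full Newton steps. Its analysis was improved by Gu et al. [2], and in 2015 Roos [9] removed the centering steps for one particular direction. Kheirfam [3] and Lee and Yun [6] treated directions obtained by transforming the centering equation, the latter for complementarity problems.

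In 2024, Lee and Cho [5] allowed the feasibility step to come from any $(1/t^2)$-bounded kernel function. Their main result [5, Theorem 6.4] states the bound $\lceil80n\log(M/\epsilon)\rceil$ for $n\ge20$, with $M$ as in (6.1) below. Its proof uses seventeen lemmas, including a constrained extremal problem, and further results from [8] on the central paths of perturbed problems.

In this paper, we derive that bound from one estimate, Lemma 4.2. We regard the kernel direction as the classical Newton direction with a small error, so that the feasibility step and the centering step are two cases of the same linear system. The estimate gives positivity and proximity together. We need no central path, no quadratic convergence theorem, no step-length argument for positivity, and no bound on $x/s+s/x$. No outside result beyond linear algebra and LO duality is used.

The statement in [5] needs one correction. Its proof counts iterations until $n\mu\le\epsilon$, whereas the algorithm tests $x^Ts\le\epsilon$. For the first test, we prove the bound for all $\epsilon<M$ and $n\ge4$. For the second, we prove a bound valid for all $\epsilon<M$ and all $n$. It implies the stated one when $\log(M/\epsilon)\ge1/(10\sqrt n)$, and in particular when $n\ge20$ and $\epsilon\le0.97M$. Proposition 6.2 shows that a restriction of this order is necessary.

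The ingredients of Lemma 4.2 are known. Comparing an iterate with a convex combination of the starting point and an optimal solution, and shifting the step to restore orthogonality, are classical devices; see [7, 11], [10, Chapter 6], and also [2, 6]. The quantity $\theta(n+\|v\|^2)/\min_i v_i$ occurs in [9], the closest earlier analysis. Proximity is estimated through $\|v^2-e\|$ in [3, 6], and errors in the complementarity equation are studied by Gondzio [1] for feasible methods. Our contribution is to merge these ideas into one short estimate that handles both steps and the whole kernel class.

Section 2 recalls the algorithm and Section 3 the kernel class. Section 4 contains the main estimate, which Section 5 applies to a main iteration. Section 6 gives the iteration bound, and Section 7 concludes.

Products, quotients, powers and scalar functions of vectors are taken componentwise. We write $e$ for the all-one vector, $v_{\min}$ for the least entry of $v$, and $\|\cdot\|$ for the Euclidean norm. Thus $\|(p,q)\|^2=\|p\|^2+\|q\|^2$.

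## 2. Infeasible interior-point method

Throughout, we assume that (1.1) and (1.2) have an optimal solution $(x^*,y^*,s^*)$ and that $\zeta>0$ satisfies

$$\|x^*+s^*\|_\infty\le\zeta.\tag{2.1}$$

By duality, $x^*s^*=0$. The starting point $(\zeta e,0,\zeta e)$ has residuals $r_b^0:=b-\zeta Ae$ and $r_c^0:=c-\zeta e$. For $0<\nu\le1$, we call $(x,y,s)$ *$\nu$-feasible* if

$$x>0,\qquad s>0,\qquad b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0.$$

With such a point we associate

$$\mu:=\nu\zeta^2,\qquad v:=\sqrt{xs/\mu},\qquad \delta(v):=\tfrac12\|v^{-1}-v\|.$$

The starting point is $1$-feasible and has $v=e$.

Given $\eta\in[0,1)$ and $r\in\mathbb R^n$, consider the system

$$\begin{cases}A\Delta x=\eta\nu r_b^0,\\ A^T\Delta y+\Delta s=\eta\nu r_c^0,\\ d_x+d_s=v^{-1}-v+r,\end{cases}\qquad d_x:=\frac{v\Delta x}{x},\quad d_s:=\frac{v\Delta s}{s}.\tag{2.2}$$

It has a unique solution, because elimination leaves a system for $\Delta y$ with the positive definite matrix $A\operatorname{diag}(x/s)A^T$. The *$(\eta,r)$-step* adds $(\Delta x,\Delta y,\Delta s)$ to the current point and multiplies $\nu$ and $\mu$ by $1-\eta$.

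Let $\psi(t)=\frac{t^2-1}{2}-\varphi(t)$ be a kernel function as in Section 3. The feasibility step of [5, (2.7)] has $d_x+d_s=-\psi'(v)=\varphi'(v)-v$, so it is the $(\theta,\varphi'(v)-v^{-1})$-step. The centering step of [5, (2.8)] is the $(0,0)$-step. The algorithm of [5] therefore reads as follows.

> **Algorithm 1.** Input: $\epsilon>0$, $\theta\in(0,1)$, $\tau>0$, $\zeta>0$.
>
> Set $(x,y,s)=(\zeta e,0,\zeta e)$ and $\nu=1$.
>
> While $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}>\epsilon$, perform a *main iteration*:
>
> 1. (feasibility) take the $(\theta,\varphi'(v)-v^{-1})$-step;
> 2. (centering) while $\delta(v)>\tau$, take the $(0,0)$-step.

A point with $x,s\ge0$ at which this maximum is at most $\epsilon$ is an *$\epsilon$-approximate solution*. As in [5], the iteration count includes every step of either kind.

## 3. The class of kernel functions

A kernel function is a strictly convex $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=\psi'(1)=0$ that tends to infinity at both ends of its domain.

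**Definition 3.1** ([5, Definition 3.2]). A $C^1$ kernel function $\psi(t)=\frac{t^2-1}{2}-\varphi(t)$ is *$(1/t^2)$-bounded* if

$$1\le\varphi'(t)\le t^{-2}\quad(0<t\le1),\qquad t^{-2}\le\varphi'(t)\le t\quad(t>1),$$

and $\inf_{t>0}t\varphi'(t)>3/10$.

We use only one consequence of this definition:

$$|\varphi'(t)-t^{-1}|\le|t-t^{-1}|\qquad(t\ge2/3).\tag{3.1}$$

Indeed, $\varphi'(t)$ lies between $t$ and $t^{-2}$. Both numbers are within $|t-t^{-1}|$ of $t^{-1}$, since $|t^{-2}-t^{-1}|=|t-t^{-1}|/(t^2+t)$ and $t^2+t\ge1$.

## 4. Technical lemmas

The first lemma converts between two measures of proximity.

**Lemma 4.1.** *Let $v>0$.*

(i) *If $\delta(v)\le1/24$, then $20/21\le v_i\le21/20$ for all $i$, and $\|v^2-e\|\le7/80$.*

(ii) *If $\|v^2-e\|\le\beta<1$, then $v_{\min}^2\ge1-\beta$ and $4\delta(v)^2\le\beta^2/(1-\beta)$.*

*Proof.* The function $t-t^{-1}$ is increasing, and at $21/20$ and $20/21$ it equals $\pm41/420$. Since $41/420>1/12$, this gives the bounds on $v_i$ in (i). In (ii), we have $v_i^2\ge1-\beta$ directly. The remaining claims follow from $v^2-e=v(v-v^{-1})$. ∎

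The next lemma is the main estimate.

**Lemma 4.2.** *Let $(x,y,s)$ be $\nu$-feasible, and suppose that*

$$\rho:=2\delta(v)+\|r\|+2\eta\,\frac{n+\|v\|^2}{v_{\min}}<v_{\min}.$$

*Then the $(\eta,r)$-step produces a $(1-\eta)\nu$-feasible point, whose vector $v_+$ satisfies*

$$(1-\eta)\|v_+^2-e\|\le\|vr\|+\eta\sqrt n+\tfrac12\rho^2.$$

*Proof.* Put $g:=\nu(\zeta e-x^*)$ and $h:=\nu(\zeta e-s^*)$, which are nonnegative by (2.1). Put also $\hat x:=x^*+g$ and $\hat s:=s^*+h$. We have $Ag=-\nu r_b^0$ and $h+\nu r_c^0=\nu A^Ty^*$. Hence $x-\hat x$ and $\Delta x+\eta g$ lie in the null space of $A$, while $s-\hat s$ and $\Delta s+\eta h$ lie in the range of $A^T$. Therefore

$$(x-\hat x)^T(s-\hat s)=0,\qquad(\Delta x+\eta g)^T(\Delta s+\eta h)=0.\tag{4.1}$$

By $x^*s^*=0$ and (2.1),

$$\hat x\hat s=\nu(1-\nu)\zeta(x^*+s^*)+\nu^2\zeta^2e\le\mu e.$$

Scale $g$ and $h$ like the directions, setting $p:=vg/x\ge0$ and $q:=vh/s\ge0$. The first identity in (4.1) gives

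$$\mu\,v^T(p+q)=s^Tg+x^Th\le s^T\hat x+x^T\hat s=x^Ts+\hat x^T\hat s\le\mu(\|v\|^2+n).$$

Since $p$ and $q$ are nonnegative,

$$\|(p,q)\|\le\|p+q\|\le e^T(p+q)\le\frac{n+\|v\|^2}{v_{\min}}.$$

The second identity in (4.1) says that $d_x+\eta p$ and $d_s+\eta q$ are orthogonal. By Pythagoras' theorem, the pair $(d_x+\eta p,d_s+\eta q)$ has the same norm as the sum of its two members. Hence

$$\|(d_x,d_s)\|\le\|d_x+d_s+\eta(p+q)\|+\eta\|(p,q)\|\le\rho.$$

As $\rho<v_{\min}$, the vectors $x^+=x(v+d_x)/v$ and $s^+=s(v+d_s)/v$ are positive. By (2.2), both residuals are multiplied by $1-\eta$, and

$$(1-\eta)v_+^2=(v+d_x)(v+d_s)=e+vr+d_xd_s.$$

Subtract $(1-\eta)e$ and use $\|d_xd_s\|\le\|d_x\|\|d_s\|\le\rho^2/2$. ∎

## 5. Feasibility and centering steps

From now on, $\theta=1/(16n)$, $\tau=1/24$, and $\psi$ is $(1/t^2)$-bounded. We apply Lemma 4.2 once to each kind of step.

**Lemma 5.1.** *Suppose that a main iteration starts at a $\nu$-feasible point with $\delta(v)\le\tau$. Then it ends, after at most one centering step, at a $(1-\theta)\nu$-feasible point with $\delta(v)\le\tau$.*

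*Proof.* For the feasibility step, Lemma 4.1(i) and (3.1) give $\|r\|\le2\delta(v)\le1/12$ and $\|vr\|\le7/80$. Moreover,

$$\rho\le\frac1{12}+\frac1{12}+\frac18\Big(1+\frac{441}{400}\Big)\frac{21}{20}<\frac12<v_{\min}.$$

By Lemma 4.2, the new point is $(1-\theta)\nu$-feasible and

$$\|v_+^2-e\|\le\frac{16}{15}\Big(\frac7{80}+\frac1{16}+\frac18\Big)=\frac{22}{75}<\frac3{10}.$$

Suppose that a centering step is taken from this point. Now $\eta=0$ and $r=0$, so Lemma 4.1(ii) gives

$$\rho^2=4\delta(v_+)^2\le\frac9{70}<\frac17<\frac7{10}\le(v_+)_{\min}^2.$$

By Lemma 4.2, the resulting point is again $(1-\theta)\nu$-feasible, and its vector $v_{++}$ satisfies $\|v_{++}^2-e\|\le1/14$. Lemma 4.1(ii) then yields $4\delta(v_{++})^2\le1/182<1/144=4\tau^2$. ∎

## 6. The complexity analysis

Let

$$M:=\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\},\qquad\ell:=\log(M/\epsilon).\tag{6.1}$$

If $\epsilon\ge M$, the algorithm takes no step. The following theorem covers all other cases.

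**Theorem 6.1.** *Assume (2.1). Let $\psi$ be a $(1/t^2)$-bounded kernel function, and let $\theta=1/(16n)$, $\tau=1/24$ and $0<\epsilon<M$.*

(i) *For every $n\ge1$, Algorithm 1 finds an $\epsilon$-approximate solution in at most $2\lceil16n\ell+\frac75\sqrt n\rceil$ steps.*

(ii) *If $\ell\ge1/(10\sqrt n)$, the number of steps is at most*

$$\left\lceil80n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\epsilon}\right\rceil.$$

(iii) *If $n\ge4$ and the stopping test uses $n\mu$ in place of $x^Ts$, the algorithm stops within the number of steps in (ii), with no restriction on $\ell>0$.*

*Proof.* By Lemma 5.1 and induction, $k$ main iterations take at most $2k$ steps. They end at a $\nu$-feasible point with $\nu=(1-\theta)^k$ and $\delta(v)\le\tau$. At that point,

$$\max\{n\mu,\|b-Ax\|,\|c-A^Ty-s\|\}=\nu M\le M\exp(-k\theta).\tag{6.2}$$

(i) By Lemma 4.1(i) and the Cauchy–Schwarz inequality,

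$$x^Ts=\mu\big(n+e^T(v^2-e)\big)\le n\mu\Big(1+\frac7{80\sqrt n}\Big)\le n\mu\exp\Big(\frac7{80\sqrt n}\Big).$$

So the algorithm has stopped once $k\theta\ge\ell+7/(80\sqrt n)$, that is, once $k\ge16n\ell+\frac75\sqrt n$.

(ii) The bound in (i) is at most $32n\ell+\frac{14}5\sqrt n+2\le32n\ell+\frac{24}5\sqrt n$. The hypothesis on $\ell$ says that $\frac{24}5\sqrt n\le48n\ell$.

(iii) By (6.2), at most $\lceil16n\ell\rceil$ main iterations occur. If $16n\ell>1$, they take at most $32n\ell+2\le80n\ell$ steps. Otherwise there is a single main iteration. It starts with $v=e$ and $r=0$, so $\rho=1/4$, and Lemma 4.2 gives $\|v_+^2-e\|\le\frac{64}{63}(\frac1{32}+\frac1{32})<\frac1{14}$ for $n\ge4$. As in Lemma 5.1, this implies $\delta(v_+)\le\tau$. Hence only one step is taken, and $1\le\lceil80n\ell\rceil$. ∎

This completes the analysis of the algorithm. It remains to explain the restriction in (ii), which is absent from [5, Theorem 6.4]. A feasibility step lowers $\mu$ but may leave $x^Ts$ almost unchanged, and the centering loop need not be entered.

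**Proposition 6.2.** *Let $k$ be an integer with $1\le k\le\sqrt n$. There are an LO problem with $\|x^*+s^*\|_\infty<\zeta$ and a $(1/t^2)$-bounded kernel function such that, for $\ell=k/(80n)$, Algorithm 1 has not stopped after $\lceil80n\ell\rceil=k$ steps.*

*Proof.* Take $A=e^T$, $b=n/2$, $c=0$ and $\zeta=1$. Then $(e/2,0,0)$ is optimal, $M=n$, and $\epsilon=n\exp(-k\theta/5)$. Define $\psi$ by $\psi(1)=0$ and

$$\psi'(t)=t-t^{-1}\quad(t\le1),\qquad\psi'(t)=\theta^2(t-1)\quad(t\ge1).$$

This kernel function satisfies Definition 3.1, since $\varphi'(t)=t^{-1}$ for $t\le1$ and $1\le\varphi'(t)\le t$ for $t\ge1$.

By symmetry, $x$ and $s$ remain multiples of $e$. Thus $x=\frac{1+\nu}2e$ and $v=te$ for some $t>0$. A feasibility step has $\Delta x=-\alpha x$, where $\alpha=\theta\nu/(1+\nu)\le\theta/2$. By (2.2), it multiplies $xs$ by

$$f=(1-\alpha)\big(1+\alpha-\psi'(t)/t\big).$$

If $t\ge1$, then $1\ge f\ge1-2\theta^2\ge1-\theta/8$, and $t^2$ is multiplied by $f/(1-\theta)\ge1$.

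By induction, after $j\le k$ feasibility steps we have

$$1\le t^2\le(1-\theta)^{-j}\le\frac1{1-j\theta}\le1+\frac1{15\sqrt n}.$$

Indeed, these bounds give $2\delta(v)\le\sqrt n(t^2-1)\le1/15<2\tau$, so no centering step intervenes. Consequently $x^Ts\ge n(1-\theta/8)^k>n\exp(-k\theta/5)=\epsilon$ throughout the first $k$ steps. ∎

Taking $k=\lfloor\sqrt n\rfloor$ shows that the threshold in Theorem 6.1(ii) is optimal up to a constant factor. For $k=1$, the argument uses only $\psi'(1)=0$, so it applies to every kernel in the class.

## 7. Conclusion

We have analyzed the algorithm of Lee and Cho by applying one estimate twice. Each main iteration needs at most two Newton steps, compared with the five allowed in [5]. The bound $\lceil80n\log(M/\epsilon)\rceil$ follows under either of the conditions in Theorem 6.1(ii) and (iii), and Proposition 6.2 shows that it does not hold unconditionally. The proofs of parts (i) and (ii) use the kernel only through $\|r\|\le1/12$. They therefore apply to any feasibility direction whose error $r$ in (2.2) is this small. It would be of interest to see whether the argument remains equally short for semidefinite optimization.
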